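\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{b^{\star}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\logit}{logit}

\title{Sampling beyond Uniqueness in the Bipartite Hardcore Model\\ at Large Constant Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the complexity of the hardcore model on $\Delta$-regular bipartite graphs of large constant girth, for $\Delta\ge3$ and fugacities $\lambda,\alpha$ on the two sides. If $\lambda=\alpha$ and this value exceeds the uniqueness threshold $\lambda_c(\Delta)$, approximate counting is \#BIS-hard at every fixed girth. For every other pair there is a constant $g$ such that the graphs of girth at least $g$ admit an FPRAS and a polynomial time sampler. Thus the hard parameters form a half-line, although the tree non-uniqueness region is two-dimensional.

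On biregular graphs of large constant girth, we obtain such algorithms for each $\alpha$ at all but at most one value of $\lambda$. For any fixed finite connected pattern of degrees, there are finitely many exceptions. The graphs need not be random or expanding. The required girth and the exponent of the running time depend on the degrees and fugacities.

The algorithms come from one criterion for graphs of bounded degree and large girth: the Bethe free energy should fall off quadratically from its global maximum, and the corresponding fixpoint of the tree recursion should have bounded total influence. Other attractive fixpoints are allowed. The main step is an extremal argument which turns a free energy estimate, with error proportional to the volume, into exponential tail bounds at every vertex.
\end{abstract}

\tableofcontents

\section{Introduction}

It is a long-standing question whether the independent sets of a bipartite graph can be counted approximately in polynomial time. This problem, \#BIS, is equivalent to counting downsets of a partial order \cite{DGGJ} and to approximating the ferromagnetic Ising model with mixed fields \cite{GJ}. Liu and Yin \cite{LY} recently gave an algorithm running in time $\exp(\widetilde O(n^{1/3}))$.

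The weighted version is the bipartite hardcore model. An \emph{instance} is a bipartite graph $G=(V,E)$ with $V=L\cup R$ and $|V|=n$, together with fugacities $\lambda_u>0$. Its Gibbs distribution on independent sets is
\[
 \mu(I)=\frac1Z\prod_{u\in I}\lambda_u ,
\]
where $Z$ is the partition function. Suppose all fugacities equal $\lambda$ and the maximum degree is $\Delta\ge3$. Then $Z$ can be approximated efficiently up to and including the tree uniqueness threshold $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$ \cite{Weitz,CCYZ}. Above it the problem is \#BIS-hard \cite{CGG}.

More can be done when the sides differ. Following Liu and Lu \cite{LL}, Chen, Liu and Yin \cite{CLY} showed that below $\lambda_c(\Delta)$ a degree bound on one side suffices. They also located the fixpoints of the tree recursion with fugacity $\lambda$ on $L$ and $\alpha$ on $R$. They found that part of the regime treated by cluster expansions \cite{CP} lies inside the uniqueness region, and asked how much of the low-temperature regime is accessible to high-temperature methods. Outside uniqueness, polynomial time algorithms typically use extreme fugacities, expansion, or randomness of the graph \cite{HPR,JKP,KOT,NP,GS}.

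The hardness reductions need two phases of comparable weight. Non-uniqueness provides less: at most pairs $(\lambda,\alpha)$ with several fixpoints, one of them has strictly the largest free energy. So is non-uniqueness itself an obstacle to sampling, or only a tie between phases? We answer this question for worst-case regular graphs of large constant girth, and prove the algorithmic half in much greater generality.

\paragraph{The computational phase diagram.}
On regular graphs of large constant girth, the hard parameters are the half-line $\lambda=\alpha>\lambda_c(\Delta)$, and all others are tractable. On biregular graphs of large constant girth, everything off a single curve is tractable. The threshold pair computed in \cite{CLY} is the endpoint of that curve.

\paragraph{A criterion that replaces uniqueness.}
The fixpoints of the tree recursion are the stationary points of the Bethe free energy. We impose conditions only at its global maximum. They can hold when worst-case boundary conditions influence the root of the tree from arbitrarily far away.

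\paragraph{Decay of correlations in the dominant phase.}
Under the criterion, on graphs of bounded degree and large girth, two independent samples differ in components with exponential tails. The dominant fixpoint approximates the marginal of every vertex, with an error exponentially small in the girth.

\section{Main results and technical overview}

Call a class of instances \emph{tractable} if it has an FPRAS for $Z$, and an algorithm that samples within total variation distance $\eps$ of $\mu$ in time $(n/\eps)^{O(1)}$. In algorithmic statements fugacities are rational, and we count arithmetic operations.

\begin{theorem}\label{thm:regular}
Fix $\Delta\ge3$ and $\lambda,\alpha>0$. Consider $\Delta$-regular bipartite graphs with fugacity $\lambda$ on $L$ and $\alpha$ on $R$.
\begin{enumerate}
\item Unless $\lambda=\alpha>\lambda_c(\Delta)$, there is a constant $g$ such that those of girth at least $g$ are tractable.
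\item If $\lambda=\alpha>\lambda_c(\Delta)$, then for every $g$, approximating $Z$ on those of girth at least $g$ is \#BIS-hard under randomized approximation-preserving reductions.
\end{enumerate}
\end{theorem}

The algorithms do not need symmetry between the sides. A \emph{pattern} consists of finitely many left and right \emph{types}, a fugacity for each type, and integers $d_{ij}\ge0$. An instance \emph{follows} the pattern if its vertices can be given types, respecting sides and fugacities, so that each vertex of type $i$ has exactly $d_{ij}$ neighbors of type $j$. The pattern is \emph{connected} if it has at least two types and the pairs with $d_{ij}>0$ form a connected graph on the types.

\begin{theorem}\label{thm:pattern}
\begin{enumerate}
\item Fix integers $d,w\ge1$ and $\alpha>0$. For all $\lambda>0$ with at most one exception, there is $g$ such that the instances of girth at least $g$, with degree $d+1$ and fugacity $\lambda$ on $L$, and degree $w+1$ and fugacity $\alpha$ on $R$, are tractable.
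\item Fix a connected pattern and multiply its left fugacities by $\e^\theta$. For all but finitely many $\theta$, there is $g$ such that the instances of girth at least $g$ following the resulting pattern are tractable.
\end{enumerate}
\end{theorem}

In both theorems, the required girth and the exponent of the running time depend on all the fixed parameters.

\subsection{Stability of the dominant fixpoint}

Let $\cB(G)=\{b\in[0,1]^V: b_u+b_v\le1\text{ for all }uv\in E\}$. A point $b$ specifies a law $(b_u,1-b_u)$ at each vertex and a law $(b_u,b_v,1-b_u-b_v)$ on each edge. Write $\ent_u$ and $\ent_{uv}$ for their entropies. The \emph{Bethe free energy} is
\[
 F(b)=\sum_{u\in V}\bigl(b_u\log\lambda_u+\ent_u\bigr)+\sum_{uv\in E}\bigl(\ent_{uv}-\ent_u-\ent_v\bigr).
\]
For an interior stationary point $\bs$, define the \emph{messages} $q_{u\to v}=\bs_u/(1-\bs_v)$. Stationarity is the tree recursion:
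\begin{equation}\label{eq:bp}
 \frac{\bs_u}{1-\bs_u}=\lambda_u\prod_{x\sim u}(1-q_{x\to u}),\qquad
 \frac{q_{u\to v}}{1-q_{u\to v}}=\lambda_u\prod_{x\sim u,\ x\ne v}(1-q_{x\to u}).
\end{equation}

\begin{definition}
For $K\ge1$, an instance is \emph{$K$-stable} if its fugacities lie in $[1/K,K]$ and there is an interior point $\bs$ of $\cB(G)$ such that:
\begin{itemize}
\item[(S1)] $F(b)\le F(\bs)-K^{-1}\|b-\bs\|_2^2$ for all $b\in\cB(G)$;
\item[(S2)] for every vertex $u_0$, summing over non-backtracking walks from $u_0$,
\[
 \sum_{j\ge0}\ \sum_{(u_0,\dots,u_j)}\ \prod_{i=1}^jq_{u_i\to u_{i-1}}\le K.
\]
\end{itemize}
\end{definition}

The sum in (S2) is the total influence of the root on the universal cover, at the one fixpoint $\bs$ and with no pinning.

\begin{theorem}\label{thm:main}
For all $\Delta\ge2$ and $K\ge1$ there is $g$ such that the $K$-stable instances of maximum degree at most $\Delta$ and girth at least $g$ are tractable.
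\end{theorem}

\subsection{From the free energy to decay of disagreements}

Given a stable instance and $U\subseteq V$, the \emph{cavity instance} on $U$ is the graph $G[U]$ with fugacities
\[
 \lambda^U_u=\lambda_u\prod_{x\sim u,\ x\notin U}(1-q_{x\to u}).
\]
Write $\mu_U$, $Z_U$ and $F_U$ for its Gibbs distribution, partition function and Bethe free energy. Thus $\mu_V=\mu$, but $\mu_U$ is in general not a marginal of $\mu$. By \eqref{eq:bp}, the restriction of $\bs$ is stationary for $F_U$. Cavity instances will take the place of pinnings in the usual self-reduction.

\begin{theorem}\label{thm:decay}
For all $\Delta\ge2$ and $K\ge1$ there are integers $g,C$ such that the following hold for every $K$-stable instance of maximum degree at most $\Delta$ and girth at least $g$, every vertex $v$, and every integer $j\ge1$.
\begin{enumerate}
\item For $U\subseteq V$ and independent $I,J\sim\mu_U$, the probability that $v$ lies in a component of $G[I\sd J]$ with more than $jC$ vertices is at most $2\e^{-j}$.
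\item $\sum_u|\mathrm{Cov}_\mu(\mathbf 1_{u\in I},\mathbf 1_{v\in I})|\le2C$.
\item If the girth also exceeds $2jC+1$, then $|\mu(v\in I)-\bs_v|\le2\e^{-j}$.
\end{enumerate}
\end{theorem}

A large component of $G[I\sd J]$ contains many well separated paths of constant length, each alternating between $I$ and $J$. So it is enough to show that any family of such paths is occupied with roughly the probability predicted by the tree.

At large girth, the Bethe free energy approximates $\log Z_U$ within $\eta|U|$ for a small constant $\eta$. Together with (S1), this gives the desired bound when the paths fill a constant fraction of $U$. It says nothing about a few paths in a large graph. Nor can we simply cut out their neighborhood, whose boundary is comparable to its volume.

We therefore consider the family that violates the bound \emph{by the largest factor}. Conditioned on this family, every additional separated path obeys the bound, since otherwise we could add it. By (S2), few disagreement paths then lead away from the family. After deleting their endpoints, we exchange disagreement components with a sample from the cavity instance on a neighborhood of the family. This moves the violation into an instance where the paths fill a constant fraction, which is a contradiction.

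\subsection{The sampler and proof of Theorem~\ref{thm:main}}

The passage from small disagreements to sampling follows Galanis and \v{S}tefankovi\v{c} \cite{GS}. A reversible chain with Dirichlet form $\mathcal E$ satisfies an \emph{$(A,\beta)$ weak Poincar\'e inequality} if
\[
 \mathrm{Var}(f)\le A\,\mathcal E(f,f)+\beta(\max f-\min f)^2\quad\text{for all }f.
\]

\begin{lemma}[{\cite[Lemma 4]{GS}}]\label{lem:warm}
Let $P$ be such a chain, with nonnegative spectrum and stationary law $\pi$. If a distribution $\sigma$ satisfies $\sigma\le W\pi$ pointwise, then $\|\sigma P^t-\pi\|_{\mathrm{TV}}\le W(\e^{-t/(2A)}+\sqrt\beta)$.
\end{lemma}

\begin{lemma}\label{lem:wpi}
Consider an instance with at most $n$ vertices, maximum degree at most $\Delta$, and fugacities in $[1/K',K']$. Suppose that for two independent samples $I,J$, all components of $G[I\sd J]$ have at most $m$ vertices with probability at least $1-\beta$. Then the heat-bath Glauber dynamics satisfies an $(A,\beta)$ weak Poincar\'e inequality with $A=n^2(1+K')(\e\Delta K')^m$.
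\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose that $\bs$ is known. Let $V=\{1,\dots,n\}$, and let $\mu_i,Z_i$ refer to the cavity instance on $\{1,\dots,i\}$. The sampler starts from the empty set. For $i=1,\dots,n$ in turn, it runs $t$ steps of the Glauber dynamics for $\mu_i$.

By \eqref{eq:bp}, every message satisfies $1-q\ge1/(1+K)$. So all cavity fugacities lie in $[1/K',K']$, where $K'=K(1+K)^\Delta$. Put
\[
 r_i(I)=\mathbf 1_{i\notin I}\prod_{u\in I,\ u\sim i}(1-q_{i\to u})\in[0,1],\qquad W=(1+K)^{\Delta+1}.
\]
Then $Z_{i-1}\mu_{i-1}(I)=r_i(I)Z_i\mu_i(I)$. Hence
\begin{equation}\label{eq:ratio}
 Z_{i-1}/Z_i=\E_{\mu_i}r_i\ge1/W\qquad\text{and}\qquad\mu_{i-1}\le W\mu_i.
\end{equation}

Take $\beta=(\eps/(4nW))^2$ and $m=C\lceil\log(2n/\beta)\rceil$. By Theorem~\ref{thm:decay} and Lemma~\ref{lem:wpi}, every stage satisfies an $(A,\beta)$ weak Poincar\'e inequality with $A=(n/\eps)^{O(1)}$. Heat-bath dynamics has nonnegative spectrum. With $t=\lceil2A\log(4nW/\eps)\rceil$, Lemma~\ref{lem:warm} shows that stage $i$ takes $\mu_{i-1}$ to within $\eps/(2n)$ of $\mu_i$. Markov kernels contract total variation, so the final error is at most $\eps/2$. Estimating the $n$ expectations in \eqref{eq:ratio} from samples, and using $Z_0=1$, gives the FPRAS.

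It remains to find $\bs$. The function $F$ is a sum of univariate terms and supermodular pairwise terms (Section~\ref{sec:bethe}). So it can be maximized over the points of $\cB(G)$ on a grid of spacing $1/N$ by a minimum cut computation of size polynomial in $n$ and $N$, as in \cite{WJ}. By \eqref{eq:deficit} and \eqref{eq:quad} below, rounding $\bs$ to the grid loses $O(n/N^2)$. By (S1), the grid maximizer is within $O(\sqrt n/N)$ of $\bs$. For a large enough polynomial $N$, using it in place of $\bs$ changes the law of the whole run by at most $\eps/2$, and changes each $r_i$ by a negligible relative amount.
\end{proof}

\section{Related works and discussions}

\paragraph{Algorithms beyond uniqueness.}
Contour and polymer methods cover large fugacity on lattices and expanders \cite{HPR,JKP}, as well as strongly unbalanced instances \cite{CP}. All fugacities are covered on random regular bipartite graphs and spectral expanders of large degree \cite{KOT,NP}, and on random regular bipartite graphs of every degree \cite{GS}. Narang \cite{Nar} gives algorithms for the model with a single fugacity under hypotheses of low threshold rank or high girth.

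The closest work in method is \cite{GS}. It builds on weak Poincar\'e inequalities \cite{HMRW} and controls disagreements through planted models of the random graph. Our contribution is to control them on every stable instance of large constant girth, and to anneal through cavity instances. The use of two independent samples goes back to van den Berg and Steif \cite{vdBS}.

\paragraph{The Bethe free energy.}
Ruozzi \cite{Ruo} proved that the Bethe approximation is a lower bound for log-supermodular models. For its asymptotic exactness in other locally tree-like settings, see \cite{DMS,SS}. Our upper bound, Lemma~\ref{lem:upper}, is a short application of the sequential variational principle and threshold rounding used by Liu and Yin \cite{LY}; they trace the principle to Hazan and Jaakkola \cite{HJ}. Identity \eqref{eq:deficit} is the reparameterization of \cite{WJW}. First-order transitions on biregular trees are studied in \cite{DST}.

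\paragraph{Scope.}
These results do not give an FPRAS for \#BIS. Unlike \cite{CLY}, they need degree bounds on both sides and a girth assumption, and the running time is a large polynomial. For patterns other than the regular one, we make no claim at the exceptional values.

\section{Organization of the paper}

Section~\ref{sec:prelim} collects notation and facts about $F$. Section~\ref{sec:pattern} verifies stability for patterns, and deduces Theorem~\ref{thm:pattern} and the first part of Theorem~\ref{thm:regular}. Section~\ref{sec:cavity} proves the free energy estimates. Section~\ref{sec:decay} contains the extremal argument and the proofs of Theorem~\ref{thm:decay} and Lemma~\ref{lem:wpi}. Hardness is proved in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and conventions}

Distances are measured in $G$. The ball $B(u,r)$ has at most $\Delta^{r+1}$ vertices. We use two standard counts. At most $(\e\Delta)^m$ connected sets of size at most $m$ contain a given vertex. The infinite $N$-ary tree has at most $(\e N)^j$ subtrees consisting of the root and $j$ other nodes.

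A \emph{$t$-lift} of $G$ replaces every vertex by a fiber of $t$ copies with the same fugacity, and every edge by a perfect matching between the two fibers.

Let $I,J$ be independent sets. Each component of $G[I\sd J]$ alternates between $I$ and $J$, so it lies in $(I\cap L)\cup(J\cap R)$ or in $(J\cap L)\cup(I\cap R)$. \emph{Swapping} a union $Q$ of components replaces $(I,J)$ by $(I\sd Q,J\sd Q)$. These sets are again independent, with the same symmetric difference and the same multiset union.

\subsection{The Bethe free energy}\label{sec:bethe}

With $\phi(x)=-x\log x$,
\begin{equation}\label{eq:F}
 F(b)=\sum_u\bigl(b_u\log\lambda_u+\phi(b_u)-(\deg u-1)\phi(1-b_u)\bigr)+\sum_{uv\in E}\phi(1-b_u-b_v).
\end{equation}
Let $\sigma_u=1$ on $L$ and $\sigma_u=-1$ on $R$. Order $\cB(G)$ by comparing the numbers $\sigma_ub_u$. It is then a lattice, and concavity of $\phi$ gives supermodularity:
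\[
 F(b\vee b')+F(b\wedge b')\ge F(b)+F(b').
\]
In the interior, $\partial_u\partial_vF<0$ for every edge $uv$, and
\begin{equation}\label{eq:diag}
 \partial_u^2F=-\frac1{b_u}+\frac{\deg u-1}{1-b_u}-\sum_{v\sim u}\frac1{1-b_u-b_v}<0 .
\end{equation}

\begin{lemma}\label{lem:interior}
Let $c=1/(\Delta+2)$. If $b$ is on the boundary of $\cB(G)$, then $F((1-t)b+tc\mathbf 1)>F(b)$ for small $t>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:F}, the change is $a\,t\log(1/t)+O(t)$, where
\[
 a=c\,|\{u:b_u=0\}|+(1-2c)\,|\{uv\in E:b_u+b_v=1\}|-(1-c)\sum_{u:\,b_u=1}(\deg u-1).
\]
The vertices with $b_u=1$ are pairwise nonadjacent. Each of them, together with its edges, contributes $1-c(\deg u+1)>0$. All other contributions are positive, so $a>0$.
\end{proof}

On a forest, $b$ determines a Markov measure $\nu_b$ with the given vertex and edge laws, and $F(b)=\log Z-D_{\mathrm{KL}}(\nu_b\,\|\,\mu)$. There \eqref{eq:bp} has a unique solution, which gives the marginals of $\mu$. For general bipartite instances we use the following results.

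\begin{theorem}[Ruozzi \cite{Ruo}; Vontobel \cite{Von}]\label{thm:RV}
We have $\log Z\ge\max F$. If $\widehat G_t$ is a uniformly random $t$-lift, then $\limsup_{t\to\infty}t^{-1}\log\E Z(\widehat G_t)=\max F$.
\end{theorem}

\section{Stability condition for patterns}\label{sec:pattern}

For an instance following a pattern, call $b$ \emph{typed} if $b_u$ depends only on the type of $u$.

\begin{lemma}\label{lem:sort}
If $\bs$ is typed and the inequality in \textup{(S1)} holds for all typed $b$, then it holds for all $b$. In particular, \textup{(S1)} passes from any instance to all its lifts.
\end{lemma}
\begin{proof}
Given $b\in\cB(G)$ and $p\in(0,1)$, define a typed vector $b^p$ as follows. On a left type it is the $p$-quantile of the values of $b$ on that type. On a right type it is the $(1-p)$-quantile. Averaging over $p$ preserves the vertex terms of \eqref{eq:F} and the quantity $\|b-\bs\|_2^2$.

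List the pairs $(b_u,b_v)$ over the edges between two given types. All vertices of one type appear equally often. If $x\le x'$ and $y\le y'$, replace the pairs $(x,y),(x',y')$ by $(x,y'),(x',y)$. The new sums lie between the old ones and have the same total. So feasibility is kept and $\sum\phi(1-x-y)$ does not decrease. Such exchanges sort the two coordinates in opposite orders.

Hence $b^p\in\cB(G)$ for almost every $p$, and $F(b)\le\int_0^1F(b^p)\,dp$. This proves the first claim. For a lift, take the fibers as types.
\end{proof}

Fix a connected pattern that is followed by some nonempty instance. The fraction $n_i>0$ of vertices of type $i$ is determined by the equations $n_id_{ij}=n_jd_{ji}$. So on typed vectors $F=n\varphi$, where $\varphi$ depends only on the pattern. The maximizers of $\varphi$ are interior by Lemma~\ref{lem:interior}. Call the pattern \emph{nondegenerate} if $\varphi$ has a unique maximizer and its Hessian there is negative definite.

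\begin{lemma}\label{lem:nondeg}
For a nondegenerate connected pattern there is $K$ such that every instance following it is $K$-stable.
\end{lemma}
\begin{proof}
Let $\bs$ maximize $\varphi$. The Hessian condition and compactness give (S1) for typed $b$. Lemma~\ref{lem:sort} extends it to all $b$.

For (S2), multiply each $\lambda_u$ by $\e^{\sigma_uh}$. For small $|h|$ the maximizer $\bs(h)$ remains unique, and it is smooth in $h$ by the implicit function theorem. It is nondecreasing in the lattice order. Indeed, if $h<h'$ have maximizers $b,b'$, supermodularity gives
\[
 \varphi_h(b\wedge b')+\varphi_{h'}(b\vee b')\ge\varphi_h(b)+\varphi_{h'}(b'),
\]
so $b\wedge b'=b$. Taking derivatives at $h=0$, put
\[
 y_u=\sigma_u\tfrac{d}{dh}\logit\bs_u\ge0,\qquad z_{u\to v}=\sigma_u\tfrac{d}{dh}\logit q_{u\to v},
\]
where $\logit p=\log(p/(1-p))$. Differentiating \eqref{eq:bp} gives
\begin{equation}\label{eq:lin}
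 y_u=1+\sum_{x\sim u}q_{x\to u}z_{x\to u},\qquad z_{u\to v}=1+\sum_{x\sim u,\ x\ne v}q_{x\to u}z_{x\to u}.
\end{equation}
Thus $y_u=z_{u\to v}+q_{v\to u}z_{v\to u}$, and so
\[
 y_u-q_{v\to u}y_v=(1-q_{u\to v}q_{v\to u})z_{u\to v}.
\]
In particular, $z_{u\to v}<0$ implies $y_u<y_v$.

Suppose some $z_{u\to v}$ is negative, and choose one with $y_u$ least. By \eqref{eq:lin}, some $z_{x\to u}$ is negative. Then $y_x<y_u$, a contradiction. So $z\ge0$. Iterating \eqref{eq:lin} now bounds every partial sum in (S2) by $y_{u_0}$, which depends only on the type of $u_0$.
\end{proof}

\subsection{General patterns}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}(2)]
Write $\varphi_\theta=\varphi_0+\theta m$, where $m(b)=\sum_{i\text{ left}}n_ib_i$, and let $\Phi(\theta)=\max\varphi_\theta$. This function is definable in the real exponential field, which is o-minimal \cite{Wil}. It is therefore $C^2$ outside a finite set \cite{vdD}. By Lemma~\ref{lem:nondeg} and Theorem~\ref{thm:main}, it suffices to prove nondegeneracy at each $\theta$ outside this set.

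Every maximizer $b$ has $m(b)=\Phi'(\theta)$. If $b,b'$ are maximizers, so are $b\wedge b'$ and $b\vee b'$. These have the same value of $m$, so $b$ and $b'$ agree on the left types. Given the left coordinates, $\varphi_\theta$ is strictly concave in the right ones by \eqref{eq:diag}. Hence $b=b'$.

Suppose the Hessian at this maximizer has a null vector $y\ne0$. By \eqref{eq:diag}, $y$ is nonzero on some left type. Replacing each $y_i$ by $\sigma_i|y_i|$ does not decrease the quadratic form, which is negative semidefinite. So we may assume $m(y)>0$. Evaluating $\varphi_{\theta+h}$ at $b+h^{2/3}y$ gives, as $h\downarrow0$,
\[
 \Phi(\theta+h)\ge\Phi(\theta)+h\Phi'(\theta)+h^{5/3}m(y)-O(h^2).
\]
This is impossible for a $C^2$ function.
\end{proof}

\begin{remark}
Subdividing an edge by a vertex of fugacity $\lambda$ produces a factor $1+\lambda$ when both ends are vacant. Up to fields, this is a ferromagnetic Ising interaction, as noted in \cite{CLY}. So Theorem~\ref{thm:pattern}(2) also covers ferromagnetic Ising models of large constant girth with a fixed connected pattern of degrees, couplings and fields of either sign. It applies at all but finitely many values of an additional uniform field.
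\end{remark}

\subsection{Biregular and regular graphs}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}(1)]
Write an interior typed point as $(b_L,b_R)=(x,y)/(1+x+y)$ with $x,y>0$. For $u\in L$ and $v\in R$,
\[
 \partial_uF=\log\lambda-\log x-d\log(1+y),\qquad\partial_vF=\log\alpha-\log y-w\log(1+x).
\]
For fixed $b_L$, the optimal $b_R$ is given by $y=\alpha(1+x)^{-w}$. Along this curve $b_L$ increases from $0$ to $1$, with positive derivative in $x$. Let $\psi(b_L)$ be the value of $F/|L|$ on the curve. Then
\[
 \psi'(b_L)=\log\lambda-\log\Lambda(x),\qquad\Lambda(x)=x\bigl(1+\alpha(1+x)^{-w}\bigr)^d.
\]
By \eqref{eq:diag} and the Schur complement, nondegeneracy means that $\psi$ has a unique maximizer, at which $\Lambda'>0$.

As computed in \cite{CLY}, $\Lambda'(x)$ has the sign of
\[
 T(x)=(1+x)^{w+1}-\alpha\bigl((dw-1)x-1\bigr).
\]
This function is strictly convex, and is positive at $0$ and for large $x$. There are three cases.
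\begin{itemize}
\item If $T$ has no positive root, every $\lambda$ is nondegenerate.
\item If $T$ has a double root $x_0>0$, then $\Lambda$ is strictly increasing. Only $\lambda=\Lambda(x_0)$ is degenerate.
\item If $T$ has positive roots $x_1<x_2$, the local maxima of $\psi$ lie in $x<x_1$ or $x>x_2$, where $\Lambda'>0$. Each range contains at most one. Both are present exactly when $\Lambda(x_2)<\lambda<\Lambda(x_1)$. The derivative of each local maximum value with respect to $\log\lambda$ is its own $b_L$. So the two values agree for at most one $\lambda$.
\end{itemize}
Now apply Lemma~\ref{lem:nondeg} and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}(1)]
Take $d=w=\Delta-1$. Where its denominator is positive, the ratio $(1+x)^{d+1}/((d^2-1)x-1)$ has minimum $\lambda_c(\Delta)$, attained at $x=1/(d-1)$. So for $\alpha<\lambda_c(\Delta)$ we have $T>0$, and there is no exception.

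Let $\alpha\ge\lambda_c(\Delta)$. At $\lambda=\alpha$, a unique maximizer would have $x=y$ by symmetry. Then $\alpha=x(1+x)^d$, so $x\ge1/(d-1)$ and
\[
 T(x)=(1+x)^d\bigl((1+x)^2-d^2x^2\bigr)\le0.
\]
So the one degenerate value is $\lambda=\alpha$. This leaves only $\lambda=\alpha=\lambda_c(\Delta)$. There the Glauber dynamics mixes in polynomial time on all graphs of maximum degree at most $\Delta$ \cite{CCYZ}, which gives tractability.
\end{proof}

\section{Free energy estimates for cavity instances}\label{sec:cavity}

\subsection{The Bethe approximation at large girth}

\begin{lemma}\label{lem:upper}
For all $\Delta$, $K\ge1$ and $\eta>0$ there is $g$ such that $\log Z\le\max F+\eta n$ for every instance with maximum degree at most $\Delta$, fugacities at most $K$, and girth at least $g$.
\end{lemma}
\begin{proof}
Order the vertices, and give them independent standard logistic variables $\xi_u$. A \emph{rule} is a random independent set whose indicator $X_u$ depends only on $(\xi_x)_{x\le u}$ and on auxiliary independent randomness. Its \emph{value} is $\sum_u\E[(\log\lambda_u-\xi_u)X_u]$.

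The largest value of a rule is $\log Z$. To see this, note that the integral of $-\xi_u$ over an event of probability $p$ is at most the binary entropy of $p$, with equality for $\{\xi_u\le\logit p\}$. Since $\xi_u$ is independent of $X_{<u}$, it follows that $\E[-\xi_uX_u]$ is at most the conditional entropy of $X_u$ given $X_{<u}$. Gibbs' variational principle then bounds the value by $\log Z$. Equality holds for the rule $X^*$ which samples $\mu$ sequentially by thresholding the $\xi_u$.

We now localize $X^*$. Put $f^r_u=\E[X_u^*\mid\xi_{B(u,r)}]$, which involves only variables $\xi_x$ with $x\le u$. This is a $[0,1]$-valued martingale in $r$. So for any integer $m\ge1$ there is $0\le r<m$ such that the numbers $a_u=\|f_u^{r+1}-f_u^r\|_{L^2}$ satisfy $\sum_ua_u^2\le n/m$. Fix this $r$.

For an edge $uv$, condition $X^*_u+X^*_v\le1$ on the variables in $B(u,r)\cup B(v,r)$. This set lies between the balls of radius $r$ and $r+1$ about either endpoint. Therefore
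\begin{equation}\label{eq:conflict}
 \sum_{uv\in E}\E(f^r_u+f^r_v-1)_+\le\sum_{uv\in E}(a_u+a_v)\le\Delta n/\sqrt m .
\end{equation}

Let the girth exceed $2m$, and let $\widehat G$ be any $t$-lift, ordered fiber by fiber. Its balls of radius at most $r+1$ project bijectively onto those of $G$. For a copy $\hat u$ of $u$, let $f_{\hat u}$ be the function $f_u^r$ applied to the logistic variables around $\hat u$. Draw one uniform $p\in[0,1]$. Select $\hat u$ on the left if $p<f_{\hat u}$, and on the right if $1-p<f_{\hat u}$.

The value formula, applied to the selected set, gives exactly $t\log Z$, because $u\in B(u,r)$. Both ends of a copy of the edge $uv$ are selected with probability $\E(f^r_u+f^r_v-1)_+$. Discard every selected vertex that has an earlier selected neighbor. The result is a rule on $\widehat G$.

By \eqref{eq:conflict}, at most $t\Delta n/\sqrt m$ vertices are discarded in expectation. Discarding $\hat u$ loses at most $\log K+|\xi_{\hat u}|$, and $\E\xi_{\hat u}^2<4$. By Cauchy--Schwarz,
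\[
 \log Z(\widehat G)\ge t\log Z-tn(2+\log K)\Delta^{1/2}m^{-1/4}.
\]
This holds for every lift. Choose $m$ large and apply the second statement of Theorem~\ref{thm:RV}.
\end{proof}

\subsection{Dominance passes to cavity instances}

From here to the end of Section~\ref{sec:tails}, fix a $K$-stable instance of maximum degree at most $\Delta$. The constants $C_1,C_2,C_3$ depend only on $K$ and $\Delta$.

Let $D_u(b)$ and $D_{uv}(b)$ be the relative entropies of the vertex and edge laws of $b$ with respect to those of $\bs$. Put $\Theta_{uv}=D_{uv}-D_u-D_v$. Then
\begin{equation}\label{eq:deficit}
 D_U(b):=F_U(\bs)-F_U(b)=\sum_{u\in U}D_u(b)+\sum_{uv\in E(G[U])}\Theta_{uv}(b).
\end{equation}
Indeed, the two sides differ by an affine function, and both vanish to first order at $\bs$. By \eqref{eq:bp}, all entries of the vertex and edge laws of $\bs$ are bounded below in terms of $K$ and $\Delta$. Relative entropy is at most the $\chi^2$-divergence, so
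\begin{equation}\label{eq:quad}
 D_u(b)\le C_1(b_u-\bs_u)^2,\qquad|\Theta_{uv}(b)|\le C_1\bigl((b_u-\bs_u)^2+(b_v-\bs_v)^2\bigr).
\end{equation}

\begin{lemma}\label{lem:hered}
For every $U\subseteq V$ and $b\in\cB(G[U])$, we have $D_U(b)\ge K^{-1}\sum_{u\in U}(b_u-\bs_u)^2$.
\end{lemma}
\begin{proof}
At each $u\in U$, attach to $G[U]$ the tree of non-backtracking walks of length at most $r$ that start at $u$ and leave $U$ in their first step. The new vertices and edges inherit $\bs$ and $q$ from $G$. Extend $b$ down these trees by setting $b_y=(1-b_x)q_{y\to x}$ for each child $y$ of $x$.

The conditional law of $y$ given $x$ is then the same as under $\bs$. So $D_{xy}=D_x$, that is, $D_y+\Theta_{xy}=0$. The extension therefore leaves the right side of \eqref{eq:deficit} unchanged. Also $|b_y-\bs_y|=q_{y\to x}|b_x-\bs_x|$. By (S2), the sum of $|b_y-\bs_y|$ over the vertices of depth $r$ tends to $0$ as $r\to\infty$.

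Complete this graph to a finite lift of $G$, by adding vertices to equalize the fibers and then completing the partial matchings. Set $b=\bs$ on the added vertices. Every end of an added edge is an added vertex or has depth $r$. So for large $r$ the vector $b$ is feasible, and by \eqref{eq:quad} the added edges contribute $o(1)$ to \eqref{eq:deficit}. The lift satisfies (S1) by Lemma~\ref{lem:sort}. Let $r\to\infty$.
\end{proof}

\subsection{Segments that fill a constant fraction}

Let $s\ge1$ and $\ell\ge2$ be integers, to be chosen. A \emph{segment} is a simple path $\gamma=(u_1,\dots,u_\ell)$. For a side $S\in\{L,R\}$, let $\tau_S(\gamma)$ be the probability that all of $\gamma\cap S$ is occupied, under the Markov chain along $\gamma$ with the edge laws of $\bs$. In this chain, a vacant $u_{i-1}$ is followed by an occupied $u_i$ with probability $q_{u_i\to u_{i-1}}$. Hence
\begin{equation}\label{eq:tau}
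 \tau_S(\gamma)\ge\e^{-C_2\ell},\qquad\tau_L(\gamma)\tau_R(\gamma)=\bs_{u_1}(1-\bs_{u_1})\prod_{i=2}^\ell q_{u_i\to u_{i-1}}.
\end{equation}

A family $\cP$ of segments is \emph{separated} if any two are at distance at least $2s$. Write $V(\cP)$ for its vertex set and $\cP_S=V(\cP)\cap S$. We abbreviate $\mu_U[A]=\Pr_{I\sim\mu_U}(A\subseteq I)$.

In the next lemma it is essential that $s$ does not depend on $\ell$.

\begin{lemma}\label{lem:dense}
For every $\delta>0$ there is $s=s(K,\Delta,\delta)$ such that for all $\ell$ and $M$, the following holds once the girth is large enough in terms of $K,\Delta,\delta,\ell,M$. If $\cP$ is a separated family in $U$, $k=|V(\cP)|$, and $|U|\le Mk$, then for both sides $S$,
\[
 \mu_U[\cP_S]\le\e^{\delta k/2}\prod_{\gamma\in\cP}\tau_S(\gamma).
\]
\end{lemma}
\begin{proof}
Delete $\cP_S$ and its neighbors from the cavity instance on $U$, leaving the other fugacities unchanged. Apply Lemma~\ref{lem:upper} to what remains, with $\eta=\delta/(4M)$. Extend its Bethe maximizer to a vector $b$ on $U$, equal to $1$ on $\cP_S$ and $0$ on the neighbors of $\cP_S$. An edge with a deterministic end contributes nothing to the edge sum defining $F_U$. So the independent sets containing $\cP_S$ have total weight at most $\exp(F_U(b)+\delta k/4)$. Theorem~\ref{thm:RV} gives $\log Z_U\ge F_U(\bs)$, and therefore
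\begin{equation}\label{eq:pin}
 \log\mu_U[\cP_S]\le-D_U(b)+\delta k/4 .
\end{equation}

If $D_U(b)\ge C_2k$, we are done by \eqref{eq:tau}. Otherwise Lemma~\ref{lem:hered} and \eqref{eq:quad} give $\sum_{uv\in E(G[U])}|\Theta_{uv}(b)|\le C_3k$. So for some $0\le j<s$, the edges between distances $j$ and $j+1$ from $V(\cP)$ contribute at most $C_3k/s$ to this sum. Let $U_0$ consist of the vertices of $U$ within distance $j$ of $V(\cP)$. By \eqref{eq:deficit} and Lemma~\ref{lem:hered},
\[
 D_U(b)\ge D_{U_0}(b)+D_{U\setminus U_0}(b)-C_3k/s\ge D_{U_0}(b)-C_3k/s .
\]

If the girth exceeds $\ell+2s$, then $G[U_0]$ is a forest, with different segments in different components. The Markov measure $\nu_b$ on this forest always occupies $\cP_S$. Thus
\[
 D_{U_0}(b)=D_{\mathrm{KL}}(\nu_b\,\|\,\mu_{U_0})\ge-\log\mu_{U_0}[\cP_S]=-\sum_{\gamma\in\cP}\log\tau_S(\gamma).
\]
Take $s\ge4C_3/\delta$ and substitute in \eqref{eq:pin}.
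\end{proof}

\section{Decay of disagreements}\label{sec:decay}

\subsection{Choice of constants}

Fix a starting vertex in (S2). Let $w_j$ be the contribution of walks with $j$ steps, and let $t_j=\sum_{i\ge j}w_i$. Splitting a walk after step $j$ gives $t_j\le Kw_j$. Hence $t_{j+1}\le(1-1/K)t_j$, and $w_j\le K\e^{-j/K}$.

Set $\delta=1/(4K)$ and $\hat\tau_S(\gamma)=\e^{\delta\ell}\tau_S(\gamma)$. By \eqref{eq:tau}, for every vertex $u$,
\begin{equation}\label{eq:omega}
 \sum_{\gamma\text{ starting at }u}\hat\tau_L(\gamma)\hat\tau_R(\gamma)\le\tfrac14\e^{2\delta\ell}K\e^{-(\ell-1)/K}\le\omega:=K\e^{-\ell/(2K)}.
\end{equation}
Take $s$ from Lemma~\ref{lem:dense}, and put $M=\Delta^{2s+\ell+1}$ and $\zeta=\Delta^{2s+1}\omega$. As $\ell$ grows, $\zeta$ decays exponentially while $\log(KM/\zeta)=O(\ell)$. So we may fix $\ell\ge2$ with
\begin{equation}\label{eq:ell}
 \e^2\ell\zeta\le1,\qquad\frac{\log2}{\ell}+\zeta+2\zeta\log\frac{KM}{\zeta}\le\frac\delta2 .
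\end{equation}
Finally, let $g$ be the girth required by Lemma~\ref{lem:dense} for these values. All these constants depend only on $K$ and $\Delta$. Assume that $G$ has girth at least $g$.

\subsection{The extremal argument}

\begin{lemma}\label{lem:key}
For every $U\subseteq V$, every separated family $\cP$ in $U$, and both sides $S$,
\[
 \mu_U[\cP_S]\le\prod_{\gamma\in\cP}\hat\tau_S(\gamma).
\]
\end{lemma}
\begin{proof}
We use induction on $|U|$, for both sides at once. The empty set is trivial. The argument is symmetric in the sides, so take $S=L$. Choose a separated family $\cP$ in $U$ that maximizes
\[
 \Xi(\cP)=\mu_U[\cP_L]\Big/\prod_{\gamma\in\cP}\hat\tau_L(\gamma),
\]
and suppose that $\Xi(\cP)>1$. Then $\cP$ is nonempty, so $k=|V(\cP)|\ge\ell$. Put $A=\cP_L$ and
\[
 N=\{u\in U:\mathrm{dist}(u,V(\cP))<2s\},\qquad U'=\{u\in U:\mathrm{dist}(u,V(\cP))\le2s+\ell\}.
\]
We have $|N|\le\Delta^{2s}k$ and $|U'|\le Mk$. Lemma~\ref{lem:dense} gives
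\begin{equation}\label{eq:small}
 \mu_{U'}[A]\le\e^{-\delta k/2}\prod_{\gamma\in\cP}\hat\tau_L(\gamma).
\end{equation}
If $U'=U$, this already contradicts $\Xi(\cP)>1$. So assume $U'\ne U$. It suffices to prove that $\mu_U[A]\le\e^{\delta k/2}\mu_{U'}[A]$.

\paragraph{Few segments escape.}
Independently draw $I$ from $\mu_U$ conditioned on $A\subseteq I$, and $J$ from $\mu_{U'}$. Let $O=(I\cap L)\cup(J\cap R)$. Call a segment a \emph{candidate} if it lies in $U\setminus N$ and its first vertex is adjacent to $N$. Let $T$ be the set of last vertices of candidates contained in $O$.

Every candidate $\gamma$ lies in $U'$, and $\cP\cup\{\gamma\}$ is separated. The maximality of $\cP$, and the induction hypothesis for $U'$, give respectively
\[
 \Pr(\gamma\cap L\subseteq I)\le\hat\tau_L(\gamma),\qquad\Pr(\gamma\cap R\subseteq J)\le\hat\tau_R(\gamma).
\]
By \eqref{eq:omega}, $\E|T|\le\Delta|N|\omega\le\zeta k$. So $|T|\le2\zeta k$ with probability at least $1/2$.

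\paragraph{Moving $A$ to the second sample.}
Consider any pair $(I,J)$ with $A\subseteq I$ and $|T|\le2\zeta k$. Each vertex of $T$ has a neighbor in $O$, so $T\cap L\subseteq I\setminus J$ and $T\cap R\subseteq J\setminus I$. Let $I_0=I\setminus T$ and $J_0=J\setminus T$. Since $A\subseteq N$, we still have $A\subseteq I_0$.

Let $Q$ be the union of the components of $G[I_0\sd J_0]$ that meet $A$. Then $Q\subseteq O\setminus T$. A simple path in $Q$ starting in $A$ has fewer than $\ell$ vertices after its last visit to $N$, because the $\ell$-th would belong to $T$. So $Q$ lies within distance $2s+\ell-2$ of $V(\cP)$. Every neighbor of $Q$ in $U$ therefore lies in $U'$, and $\lambda^U=\lambda^{U'}$ on $Q$.

Swap $Q$ to obtain $(I_1,J_1)$. These are independent subsets of $U$ and $U'$, and $A\subseteq J_1$. Moreover
\[
 \mu_U(I)\mu_{U'}(J)\le K^{|T|}\mu_U(I_1)\mu_{U'}(J_1).
\]
The pair $(I_1,J_1)$ determines $Q$, since the swap preserves the symmetric difference. Thus $(I_1,J_1,T)$ determines $(I,J)$. Summing over the pairs $(I,J)$ under consideration,
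\[
 \tfrac12\,\mu_U[A]\le\mu_{U'}[A]\sum_{T\subseteq U',\ |T|\le2\zeta k}K^{|T|}.
\]
With $x=\zeta/(KM)\le1$, the last sum is at most
\[
 x^{-2\zeta k}(1+Kx)^{Mk}\le\exp\bigl(\zeta k+2\zeta k\log(KM/\zeta)\bigr).
\]
By \eqref{eq:ell} and $k\ge\ell$, we get $\mu_U[A]\le\e^{\delta k/2}\mu_{U'}[A]$. Now \eqref{eq:small} gives $\Xi(\cP)\le1$, a contradiction.
\end{proof}

\subsection{Exponential tails (Proof of Theorem~\ref{thm:decay})}\label{sec:tails}

\begin{lemma}\label{lem:tail}
Let $U'\subseteq U$, and let $I\sim\mu_U$ and $J\sim\mu_{U'}$ be independent. For an integer $j\ge1$, a given vertex $v$ lies in a connected subset of $(I\sd J)\cap U'$ with more than $j\ell M$ vertices with probability at most $2\e^{-j}$.
\end{lemma}
\begin{proof}
Let $Q$ be such a subset. We choose segments in $Q$ greedily. Given $\gamma_1,\dots,\gamma_i$ with $0\le i<j$, let $N_i$ consist of $v$ and all vertices at distance less than $2s$ from these segments. At most $(1+i\ell)M\le j\ell M$ vertices are within distance $\ell-1$ of $N_i$. So $Q$ contains a simple path from $v$ to a vertex at distance at least $\ell$ from $N_i$. Let $\gamma_{i+1}$ be the first $\ell$ vertices after its last visit to $N_i$.

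The resulting $j$ segments are separated. They form a rooted tree with root $v$, in which each segment starts within distance $2s$ of its parent. A parent offers at most $\ell\Delta^{2s+1}$ starting vertices, and its children use distinct ones. Hence there are at most $(\e\ell\Delta^{2s+1})^j$ ways to specify the tree together with the index of each starting vertex. For each of them, summing from the leaves upward with \eqref{eq:omega} shows that $\prod_i\hat\tau_L(\gamma_i)\hat\tau_R(\gamma_i)$ has total at most $\omega^j$.

The set $Q$ lies in $(I\cap L)\cup(J\cap R)$ or in $(J\cap L)\cup(I\cap R)$. By independence, Lemma~\ref{lem:key} and \eqref{eq:ell}, the probability is at most $2(\e\ell\zeta)^j\le2\e^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Take $C=\ell M$. Part 1 is Lemma~\ref{lem:tail} with $U'=U$.

For part 2, take independent $I,J\sim\mu$. The covariance equals
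\[
 \tfrac12\E\bigl[(\mathbf 1_{u\in I}-\mathbf 1_{u\in J})(\mathbf 1_{v\in I}-\mathbf 1_{v\in J})\bigr].
\]
Swapping the component of $v$ cancels the contribution of the pairs in which $u$ lies outside it. So the sum of absolute covariances is at most half the expected size of that component. This expected size is at most $3C$ by part 1.

For part 3, let $r=jC$ and $U'=B(v,r)$. This ball induces a tree, so $\mu_{U'}(v\in J)=\bs_v$. Draw $I\sim\mu$ and $J\sim\mu_{U'}$ independently. On the event that the disagreement component of $v$ lies in $B(v,r-1)$, swapping it preserves probability and exchanges the two spins at $v$. Otherwise $v$ lies in a connected subset of $(I\sd J)\cap U'$ with more than $r$ vertices. By Lemma~\ref{lem:tail}, the two marginals differ by at most $2\e^{-j}$.
\end{proof}

\subsection{Canonical paths (Proof of Lemma~\ref{lem:wpi})}

Order the vertices. For a pair $(I,J)$ whose disagreement components have size at most $m$, transform $I$ into $J$ one component at a time, in the order of their least vertices. Within a component, first remove the vertices of $I$ and then add those of $J$. This takes at most $n$ Glauber transitions, each of probability at least $1/(n(1+K'))$.

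Suppose the transition $X\to X'$ is used while processing the component $Q$. Let $X_0$ be the state just before $Q$ is processed, and let $Y=I\sd J\sd X_0$. Then
\[
 \mu(I)\mu(J)=\mu(X_0)\mu(Y)\le(K')^m\mu(X)\mu(Y).
\]
Given the transition, the pair $(Q,Y)$ determines $X_0=(X\setminus Q)\cup(Q\setminus Y)$. It then determines $I\sd J$, the components already processed, and hence $(I,J)$. There are at most $(\e\Delta)^m$ choices of $Q$. So the pairs using this transition have total probability at most $(\e\Delta K')^m\mu(X)$.

In $\mathrm{Var}(f)=\frac12\E(f(I)-f(J))^2$, apply Cauchy--Schwarz along these paths. Their contribution is at most $n^2(1+K')(\e\Delta K')^m\mathcal E(f,f)$. The remaining pairs contribute at most $\beta(\max f-\min f)^2$. \qed

\section{Hardness on the coexistence line}\label{sec:hard}

We prove Theorem~\ref{thm:regular}(2), following the plan of \cite{CGG}. The additional task is to favor one phase while keeping the graph regular and of large girth.

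Fix $g$ and $\lambda=\alpha>\lambda_c(\Delta)$. Let $q^+>q^-$ solve $q^\pm/(1-q^\pm)=\lambda(1-q^\mp)^{\Delta-1}$.

\subsection{The phase gadget}

Sly's gadget has parameters $N$, $m$ and an even integer $r$. Put $m'=m(\Delta-1)^r$. Join two sets of size $N+m'$ by $\Delta-1$ random perfect matchings, and join fixed $N$-subsets of them by one more. On each side, use the other $m'$ vertices as the leaves of $m$ complete $(\Delta-1)$-ary trees of depth $r$. The roots are the \emph{terminals}. They have degree $\Delta-1$, and all other vertices have degree $\Delta$.

\begin{theorem}[\cite{Sly,GGSVY,GSV}]\label{thm:gadget}
There are $\theta>0$ and choices $m=\Theta(N^\theta)$, $r=\Theta(\log N)$ with $m'\le N^{1/4}$ for which the following holds with probability $1-o(1)$. The independent sets of the gadget split into two phases $\pm$, each of probability at least $1/N$. In phase $\pm$, the law of the terminals is pointwise within relative error $N^{-2\theta}$ of the product measure with occupation probabilities $q^\pm$ on the left and $q^\mp$ on the right.
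\end{theorem}

The short cycle counts in a union of random matchings are asymptotically independent Poisson variables \cite{MWW}. So with probability bounded away from zero, the matchings contain no double edge and no cycle shorter than $g$. The expected number of pairs of leaves within distance $g$ in the matchings is $O(m'^2/N)=o(1)$. Hence rejection sampling finds a gadget of girth at least $g$, and it satisfies Theorem~\ref{thm:gadget} with probability $1-o(1)$. Its terminals are at mutual distance greater than $g$ for large $N$.

Let $Z^\pm$ be the weights of the phases. The \emph{mirror} of the gadget exchanges the sides and the names of the phases, so it has weights $Z^\mp$.

A \emph{link} between two gadgets consists of two edges, joining a left terminal of each to a right terminal of the other. Under the product measures, it contributes $(1-q^+q^-)^2$ if the phases agree and $(1-(q^+)^2)(1-(q^-)^2)$ otherwise. The second quantity is $\e^{-\kappa}$ times the first, for a constant $\kappa>0$.

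\subsection{A regular gadget that favors one phase}

Let $Y$ consist of two left vertices joined by three internally disjoint paths of length $2g$, together with one isolated left vertex. It has $3g$ vertices on each side. Attach $Y$ to distinct terminals of a gadget so that all its degrees become $\Delta$. This uses equally many left and right terminals.

In phase $\pm$, the factor contributed by $Y$ is the partition function of $Y$ with fugacity $\lambda(1-q^\mp)^{\Delta-\deg_Yu}$ on the left and $\lambda(1-q^\pm)^{\Delta-\deg_Yu}$ on the right. This instance has a stationary point $b$, equal to $b^\pm$ on the left and $b^\mp$ on the right, where $b^\pm=q^\pm(1-q^\mp)/(1-q^+q^-)$.

Put $\chi_u=(x_u-b_u)/\sqrt{b_u(1-b_u)}$ and $\rho=\sqrt{q^+q^-}$. Identity \eqref{eq:deficit} holds at any interior stationary point. Applied at the integral points, it shows that a configuration $x\in\{0,1\}^{V(Y)}$ has weight
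\[
 \e^{F_Y(b)}\prod_ub_u^{x_u}(1-b_u)^{1-x_u}\prod_{uv\in E(Y)}(1-\rho\chi_u\chi_v).
\]
Expand the last product and sum over $x$, as in the loop series \cite{CC}. An edge set with a vertex of degree one contributes zero. What remains is the empty set, three cycles, and the whole edge set. The factor contributed by $Y$ is therefore
\[
 \e^{F_Y(b)}\Bigl(1+3\rho^{4g}+\rho^{6g}\Bigl(\frac1{b^\pm(1-b^\pm)}-4\Bigr)\Bigr).
\]
The value $F_Y(b)$ is the same in both phases, because $Y$ has equally many vertices on its two sides. The other factor differs between the phases, because $b^+\ne b^-$ and $b^++b^-<1$. So one of $Y$ and its mirror image favors phase $+$ by a constant factor $\e^h>1$, and the other favors phase $-$ by the same factor.

\subsection{The reduction}

Let $B$ be a bipartite graph with $n$ vertices, and let $\eps\in(0,1)$ be small. After complementing its right side, its independent sets are the vectors $z\in\{0,1\}^{V(B)}$ with $z_u\le z_v$ for every edge $uv$ with $u$ on the left.

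By Dirichlet's approximation theorem, followed by multiplication by a common integer, there are positive integers $a,a'\le\mathrm{poly}(n/\eps)$ such that
\[
 |a\kappa-a'h|\le\eps/n^2,\qquad\e^{-a\kappa}\le\eps2^{-n}.
\]
They can be found by exhaustive search.

Give each vertex of $B$ a copy of the gadget and a copy of its mirror. For every edge $uv$ of $B$ with $u$ on the left, place $a$ links between the gadgets of $u$ and $v$. Also attach $a'$ copies of $Y$ or its mirror image favoring $-$ at $u$, and $a'$ favoring $+$ at $v$. Let $t=\mathrm{poly}(n/\eps)$ bound the number of terminals used so far; it does not depend on $N$.

Use all remaining terminals of each gadget for links to its mirror. Match the leftover left and right terminals of the mirror with each other. Each of these last edges contributes $1-q^+q^-$ in either phase. The resulting graph $G$ is bipartite and $\Delta$-regular. It has girth at least $g$, since a new cycle lies in a copy of $Y$ or crosses a gadget between two terminals.

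Choose $N$ to be a large polynomial in $n/\eps$. By Theorem~\ref{thm:gadget}, replacing all terminal laws by product measures changes $Z(G)$ by a factor $1\pm\eps$. The phase assignments in which some gadget disagrees with its mirror have total relative weight at most $4^n\e^{O(t)}N\e^{-\kappa(m-t)}\le\eps$.

In the other assignments, each vertex of $B$ contributes $Z^+Z^-$ whatever its phase. Write $z_u=1$ for phase $+$ and $z_u=0$ for phase $-$. Up to a known constant, the edge $uv$ contributes
\[
 \exp\bigl(-a\kappa\mathbf 1_{z_u\ne z_v}+a'h(z_v-z_u)\bigr).
\]
This is $\e^{\pm\eps/n^2}$ if $z_u\le z_v$, and at most $\eps2^{-n}$ otherwise. Consequently,
\[
 Z(G)=(1\pm O(\eps))\,c_B\,(Z^+Z^-)^n\cdot\#\{\text{independent sets of }B\},
\]
where $c_B$ is an explicit product of the constants above.

For $N$ large enough, the same construction on a single vertex, with the same gadget, determines $Z^+Z^-$ within relative error $\eps/n$. So two approximate evaluations of $Z$, on $\Delta$-regular bipartite graphs of girth at least $g$, approximate the number of independent sets of $B$. This completes the proof of Theorem~\ref{thm:regular}. \qed

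\end{document}
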